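# Hardness of Bayesian prediction for bivariate ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The copula-based recommender system of Guillotte, Perron and Segers completes a user's incomplete ranking of $n$ objects by the mode of a posterior predictive distribution. Finding this mode is shown to be NP-hard for the Farlie–Gumbel–Morgenstern family under every prior other than the point mass at independence. The same holds for any fixed Gaussian or Frank copula with positive dependence. A much stronger bound is obtained for the Gaussian family when the prior density vanishes at most polynomially at correlation one, as Beta priors do. For every $\varepsilon\in(0,1)$, it is then NP-hard to find a ranking whose predictive probability is at least $\exp(-n^{1-\varepsilon})$ times that of the mode. The power of $n$ is sharp, since every compatible ranking attains the ratio $\exp\{-O(n\log n)\}$. All results concern the worst case over the observed rankings.

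## 1. Introduction

A recommender system has to extend what a customer has said about some products to a whole catalogue. Guillotte, Perron and Segers (2018) do so from ranks alone. An expert and a user attach latent grades to $n$ objects. Given a parameter $\theta$ with prior $\pi$, the pairs of grades are independent and identically distributed, with continuous margins and copula density $c_\theta$. Number the objects by the expert's ranks and let $S(i)$ be the user's rank of object $i$, so that $S$ is a random element of the permutation group $\mathcal S_n$. The user reveals the relative order of some of the objects. This incomplete ranking determines a set $\mathcal C\subset\mathcal S_n$ of compatible rankings, and the prediction is a mode of

$$
p(s)=\frac{\mathrm P(S=s)}{\mathrm P(S\in\mathcal C)},\quad s\in\mathcal C,
\qquad\text{where}\quad \mathrm P(S=s)=\int \mathrm P_\theta(S=s)\,\pi(\mathrm d\theta).
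$$

For the Farlie–Gumbel–Morgenstern (FGM) family, those authors give an explicit formula for $\mathrm P_\theta(S=s)$. They also show that the identity or the anti-identity is a mode when $\mathcal C=\mathcal S_n$ and the odd moments of the prior share a sign (their Theorems 4.1 and 4.3). For general $\mathcal C$, they search for the mode by simulated annealing. Their application to the MovieLens data uses the Gaussian family with a rescaled $\mathrm{Beta}(6,2)$ prior on the correlation.

We ask how far these results can be improved. Unless $\mathrm P=\mathrm{NP}$, the description of the FGM mode has no efficiently computable extension to general $\mathcal C$, for any prior other than the point mass at independence (Theorem 4.2). In the model used for the MovieLens data, no polynomial-time algorithm can even guarantee a fraction $\exp(-n^{1-\varepsilon})$ of the modal probability (Theorem 5.2).

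The closest hardness results that we know concern distances between rankings. Finding a Kemeny consensus is NP-hard (Bartholdi, Tovey and Trick, 1989), even for three rankings (Madarasi, 2026; Peters, 2026). So is finding the linear extension of a partial order that is nearest to a given ranking in Kendall distance (Brandenburg, Gleißner and Hofmeier, 2013). Bedő and Ong (2016) impute the missing ranks of several experts by optimizing a multivariate Spearman coefficient. These problems have explicit combinatorial objectives. Ours is a $2n$-fold integral of a fixed smooth model, and we know of no earlier lower bound for maximizing it.

The reduction confines a group of objects to a small rectangle. There the rank likelihood is governed by Spearman's statistic, and a quadratic term breaks the ties (Section 2). We arrange exponentially many ties, in such a way that breaking them finds a maximum independent set of a graph (Section 3). Section 4 applies this to the FGM family. In Section 5, the data force the Gaussian correlation so close to one that many copies of the construction contribute almost independently. Magnifying a gap by copies is a standard device, used for Bayesian networks by Park and Darwiche (2004).

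Throughout, the copula family and the prior are fixed, and the input is the incomplete ranking. NP-hardness is proved by polynomial-time Turing reduction from the maximum independent set problem (Karp, 1972). All proofs are in the Appendix.

## 2. Rank likelihood

### 2.1. Direct sums

We call $i$ the *column* and $s(i)$ the *row* of object $i$. The *pattern* of $s$ on a set of columns is the relative order of their rows. The direct sum $s_1\oplus\cdots\oplus s_r$ places the patterns $s_1,\ldots,s_r$ in consecutive blocks along the diagonal. The identity is written $e$ or $e_n$.

If a pair of grades has density $f$, then

$$
\mathrm P(S=s)=n!\int_{x_1<\cdots<x_n}\int_{y_1<\cdots<y_n}\prod_{i=1}^n f(x_i,y_{s(i)})\,\mathrm dy\,\mathrm dx. \tag{1}
$$

The function $f$ is *totally positive* if $f(x,y)f(x',y')\ge f(x,y')f(x',y)$ whenever $x<x'$ and $y<y'$. The following rearrangement property is classical; see Lehmann (1966).

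**Lemma 2.1.** *Let $f$ be totally positive. Divide the columns into consecutive intervals, and let $s_1,\ldots,s_r$ be the patterns of $s$ on them. The integrand in (1) does not decrease when $s$ is replaced by $s_1\oplus\cdots\oplus s_r$. It is largest at the identity and smallest at the anti-identity.*

### 2.2. Expansion in a small rectangle

Let $N=2J+1$, and label the rows and columns of $\sigma\in\mathcal S_N$ by $-J,\ldots,J$. Let $U_{-J}<\cdots<U_J$ and $V_{-J}<\cdots<V_J$ be independent ordered uniform samples on $[-1/2,1/2]$. Put $\omega=1/\{(N+1)(N+2)\}$ and, for $\kappa\in\mathbb R^3$, define

$$
T(\sigma)=\sum_i i\,\sigma(i),\qquad H(\sigma)=\sum_iU_iV_{\sigma(i)},
$$

$$
Q_\kappa(\sigma)=\omega^{-2}\,\mathrm E\{H(\sigma)^2\}+\sum_i\{\kappa_1i^3\sigma(i)+\kappa_2i^2\sigma(i)^2+\kappa_3i\,\sigma(i)^3\}.
$$

The integer $T$ is Spearman's statistic, up to scale.

A *frame* is a triple $(a,b,f)$, where $f$ is a continuous, positive and totally positive function on $[-a/2,a/2]\times[-b/2,b/2]$. Its *reflection* replaces $f(x,y)$ by $f(-x,-y)$. Let $I(\sigma)$ be the integral of $\prod_if(x_i,y_{\sigma(i)})$ over increasing $N$-tuples $x$ and $y$ in the two intervals. For a random frame, put

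$$
\mathcal L(\sigma)=\mathrm E\{I(\sigma)/I(e)\}\in[0,1].
$$

Write $A=(\log N)^2$. A random frame is *regular* if its law is invariant under reflection and there is a number $h\in[N^{-20},N^{-8}]$ with the following properties.

- **(a)** With probability at least $1-h^5$, we have $a,b\le h$, the partial derivatives of $\log f$ of orders one to five are continuous and bounded by $A$ in absolute value, and $\partial_x\partial_y\log f\ge1/A$.
- **(b)** With probability at least $1/2$, we have $a,b\ge h/A$.

**Lemma 2.2.** *For large $N$, every regular random frame satisfies*

$$
\mathcal L(\sigma)=\alpha_0+\alpha T(\sigma)+\beta\{Q_\kappa(\sigma)+r(\sigma)\},\qquad |r(\sigma)|\le1/4,\quad\sigma\in\mathcal S_N,
$$

*where $\alpha_0,\alpha,\beta,\kappa$ do not depend on $\sigma$, and*

$$
\|\kappa\|_\infty=O(A^{10}),\qquad\beta\ge N^{-85},\qquad\alpha\ge\beta\,(2\max|Q_\kappa|+1).
$$

The linear term is the one familiar from locally most powerful rank tests (Hájek and Šidák, 1967). Invariance under reflection removes the third-order terms, which would otherwise dominate $Q_\kappa$.

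## 3. Compatible rankings that encode a graph

Let $G$ be a graph with vertices $1,\ldots,K$. By adding isolated vertices, we may assume that $K$ exceeds any given constant. From now on, $J=4K^{80}$ and $N=2J+1$; no attempt is made to economize on exponents. Sets of vertices are identified with vectors $x\in\{0,1\}^K$.

The vector $\kappa$ in Lemma 2.2 is not known explicitly. We therefore construct several instances, one of which will suit it.

**Theorem 3.1.** *For large $K$, one can construct from $G$, in polynomial time, a collection of incomplete rankings of $N$ objects with the following properties.*

*(i) For each member, exactly $2^K$ compatible rankings maximize $T$. They are indexed as $\sigma_x$, $x\in\{0,1\}^K$, and one can recognize them and read off $x$ in polynomial time.*

*(ii) For every $\kappa\in[-K,K]^3$, some member satisfies $Q_\kappa(\sigma_x)\le Q_\kappa(\sigma_{x^*})-1$ whenever $x^*$ is a maximum independent set of $G$ and $x$ is not.*

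We say that $\sigma$ *solves* $G$ if $\sigma=\sigma_x$ for a maximum independent set $x$.

**Corollary 3.2.** *For large $K$ and every regular random frame, some member of the collection has a compatible ranking $\hat\sigma$ such that $\mathcal L(\sigma)\le\mathcal L(\hat\sigma)-N^{-86}$ for all compatible $\sigma$ that do not solve $G$.*

A reduction need not know which member this is. It tries them all and keeps the largest independent set that it sees.

## 4. Farlie–Gumbel–Morgenstern copula family

The FGM densities are $c_\theta(u,v)=1+\theta(1-2u)(1-2v)$, for $\theta\in[-1,1]$. For $\theta>0$, they satisfy the following condition.

**Condition (C).** The copula density $c$ is positive and five times continuously differentiable on $(0,1)^2$. Moreover, for some integrable function $g$,

$$
c(1-u,1-v)=c(u,v),\qquad\partial_u\partial_v\log c>0,\qquad c(u,v)\le g(u)g(v).
$$

The Frank copula with parameter $\theta>0$ satisfies (C), its density being bounded with $\partial_u\partial_v\log c=2\theta c$. So does the Gaussian copula with correlation $\rho\in(0,1)$, since the bivariate normal density is at most a multiple of $\exp\{-(x^2+y^2)/(2+2\rho)\}$.

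Let $M=N^{10}$ and $n=2M+N$. Conditionally on $S=e$, consider the rectangle whose opposite corners are the sample points of ranks $M$ and $M+N+1$. Restricting $c$ to it and moving its centre to the origin gives a random frame. By (1),

$$
\mathrm P(S=e_M\oplus\sigma\oplus e_M)=\mathrm P(S=e)\,\mathcal L(\sigma). \tag{2}
$$

**Lemma 4.1.** *Under (C), this frame is regular for large $N$. For the FGM family and fixed $\theta_1>0$, the same $h$ and the same threshold for $N$ serve for all $\theta\in[\theta_1,1]$.*

**Theorem 4.2.** *Finding a mode of $p$ is NP-hard in each of the following models:*

*(i) the FGM family, with any prior other than the point mass at $0$;*

*(ii) any fixed copula satisfying (C).*

*It remains NP-hard to find $s\in\mathcal C$ with $p(s)\ge(1-n^{-9})\max p$.*

Part (i) covers Jeffreys' prior, all Beta priors, and every known value $\theta\ne0$. The excluded prior is a real exception, since it makes $p$ uniform.

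## 5. Gaussian copula family

### 5.1. Weight of a block

When the correlation is close to one, two objects that the expert and the user order differently must have nearly equal grades. A block $\tau\in\mathcal S_B$ with $\tau(1)>\tau(B)$ therefore forms a tight cluster. With $\varphi$ the standard normal density, its contribution to the likelihood will be measured by

$$
W(\tau)=\int_{0=x_1<\cdots<x_B}\int_{y_1<\cdots<y_B}\prod_{i=1}^B\varphi(z_i)\,\mathrm dy\,\mathrm dx_2\cdots\mathrm dx_B,
\qquad z_i=y_{\tau(i)}-x_i. \tag{3}
$$

This is finite, because $x_B<z_1-z_B$ on the domain of integration.

In this section, $B=N^{20}$ and $M=(B-N)/2$. Let $\tau[\sigma]\in\mathcal S_B$ be $e_M\oplus\sigma\oplus e_M$ with its first and last values exchanged. Extend each incomplete ranking of Theorem 3.1 to $B$ objects in the same way, the $2M$ new objects all being ranked. The *central pattern* of $\tau$ is its pattern on the middle $N$ columns.

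**Lemma 5.1.** *For large $K$, one of the extended incomplete rankings has a compatible $\hat\tau$ with $W(\hat\tau)\ge B^{-2B}$ such that*

$$
W(\tau)\le(1-B^{-5})\,W(\hat\tau)
$$

*for every compatible $\tau$ whose central pattern does not solve $G$.*

### 5.2. Approximating the modal ranking

We now place many blocks between two long stretches on which the user agrees with the expert. The stretches push the correlation towards one, and the weights of the blocks then multiply, up to a controlled error. Recall that the Kendall distance between two rankings is the number of pairs that they order differently.

**Theorem 5.2.** *Consider the Gaussian family with a prior on $\rho\in(-1,1)$ whose density is bounded below, near $1$, by a positive multiple of a power of $1-\rho$. For every fixed $\varepsilon\in(0,1)$, the following tasks are NP-hard:*

*(i) finding $s\in\mathcal C$ with $p(s)\ge\exp(-n^{1-\varepsilon})\max p$;*

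*(ii) finding a ranking within Kendall distance $n^{1-\varepsilon}$ of some mode of $p$.*

*In contrast, every $s\in\mathcal C$ satisfies $p(s)\ge\exp\{-O(n\log n)\}\max p$.*

Since independent sets can be verified, a randomized polynomial-time algorithm performing either task with probability $1/2$ would give $\mathrm{NP}=\mathrm{RP}$. This applies to simulated annealing run for polynomial time, whatever its proposals and cooling schedule.

In the hard instances, the user has ranked most objects and agrees closely with the expert. The theorem makes no claim about typical data or about priors supported away from $\pm1$, and we do not know whether the distance in (ii) is sharp.

## Appendix A. Proofs

The letter $C$ denotes a positive constant that may change from line to line. It may depend on the fixed model and on $\varepsilon$.

### Proof of Lemma 2.1

Suppose that $i<i'$ and $s(i)=s(i')+1$. By total positivity, exchanging these two rows does not decrease the integrand. It changes the relative order of no other pair. Repeating this for pairs in different intervals leads to the direct sum. Unrestricted exchanges of this kind lead from the anti-identity to any $s$, and from $s$ to the identity. ∎

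### Proof of Lemma 2.2

The variable $U_i$ is half the difference between the sums of the spacings on its left and on its right. The moments of the $\mathrm{Dirichlet}(1,\ldots,1)$ distribution give

$$
\mathrm EU_i=\frac i{N+1},\qquad
\mathrm EU_iU_j=\omega\Big(ij-\frac{|i-j|}2+\frac{N+1}4\Big),\qquad
\mathrm EU_i^3=\frac{\omega}{N+3}\Big(i^3+\frac{3N+5}4\,i\Big). \tag{4}
$$

Let $\mathcal A$ be the event in (a), fix a frame in it, and put $\eta=Ah$. Define

$$
\chi_0(x,y)=\log\frac{f(x,y)f(0,0)}{f(x,0)f(0,y)},\qquad\text{so that}\quad|\chi_0(x,y)|\le A|xy|.
$$

Let $X$ and $Y$ be the increasing maps carrying the uniform law on $[-1/2,1/2]$ to the densities proportional to $f(\cdot,0)$ and $f(0,\cdot)$. Put $\chi(u,v)=\chi_0\{X(u),Y(v)\}$. Up to a factor free of $\sigma$, the integral $I(\sigma)$ equals

$$
\zeta(\sigma)=\mathrm E\exp\sum_i\chi(U_i,V_{\sigma(i)}).
$$

We have $X'=a\{1+O(\eta)\}$ and $X''=-(X')^2\,\partial_x\log f(X,0)$. Hence $X(0)=O(Ah^2)$ and, by differentiation, $X^{(j)}=O(A^{j-1}h^j)$ for $1\le j\le5$. The same holds for $Y$. Thus the derivatives of $\chi$ of order $j$ are $O(\eta^j)$, while $\chi(u,0)$ and $\chi(0,v)$ are $O(\eta^3)$.

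Let $\chi_{jk}$ be the Taylor coefficients of $\chi$ at the origin, and let $\sum'$ run over $j,k\ge1$ with $j+k\le4$. Then

$$
\chi(u,v)=\chi(u,0)+\chi(0,v)-\chi(0,0)+{\sum}'\chi_{jk}u^jv^k+O(\eta^5).
$$

Summed over the objects, the first three terms are $O(N\eta^3)$ and free of $\sigma$. Expanding the exponential gives, with $\zeta_0$ free of $\sigma$,

$$
\zeta(\sigma)=\zeta_0+{\sum}'\chi_{jk}\sum_i\mathrm EU_i^j\,\mathrm EV_{\sigma(i)}^k+\tfrac12\chi_{11}^2\,\mathrm E\{H(\sigma)^2\}+O(N^3\eta^5). \tag{5}
$$

Also $\zeta(e)\in[1/2,2]$ and $0<\chi_{11}\le2Ah^2$. If the event in (b) holds too, then $\chi_{11}\ge h^2/(2A^3)$.

Divide (5) by $\zeta(e)$ and average over the frame. The complement of $\mathcal A$ contributes at most $h^5$ to $\mathcal L(\sigma)$, by Lemma 2.1. Put $\bar\chi_{jk}=\mathrm E\{1_{\mathcal A}\chi_{jk}/\zeta(e)\}$. Reflection preserves $\mathcal A$ and $\zeta(e)$, and it replaces $\chi(u,v)$ by $\chi(-u,-v)$. Therefore $\bar\chi_{21}=\bar\chi_{12}=0$.

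By (4), the remaining terms have the stated form, with

$$
\beta=\tfrac12\omega^2\,\mathrm E\{1_{\mathcal A}\chi_{11}^2/\zeta(e)\}\in\big[\omega^2h^4/(CA^6),\ C\omega^2A^2h^4\big],
$$

$$
\alpha=\frac{\bar\chi_{11}}{(N+1)^2}+O(\eta^4)\ge\frac{h^2}{CA^3N^2},\qquad
\|\kappa\|_\infty=O(\omega^2\eta^4/\beta)=O(A^{10}).
$$

The remainder satisfies $r(\sigma)=O(N^7A^{11}h)=o(1)$. Finally, $\max|Q_\kappa|=O(N^6)$, and the inequalities for $\alpha$ and $\beta$ follow from $N^{-20}\le h\le N^{-8}$. ∎

### Proof of Theorem 3.1

*Construction.* Put $D=K^{12}$ and $J_0=K^{16}$, so that $J=4J_0^5$. The unranked objects are the columns

$$
q_k=10D(k+2Kk^2),\qquad k=1,\ldots,K.
$$

If $q_k+q_{k'}=2q_l$, then $k+k'\equiv2l$ modulo $2K$. Hence $k+k'=2l$ and $k^2+k'^2=2l^2$, which forces $k=k'=l$.

Give each vertex the *short radii* $D+1,\ldots,2D$. For each edge $\{k,l\}$ with $k<l$, choose $K^3$ offsets $o\in\{2,\ldots,D\}$, no offset being used twice in the graph. Give vertex $l$ the *long radii* $q_l-q_k+o$. A vertex has at most $K^4$ long radii, each of size $O(K^3D)$.

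*Pool* $k$ consists of the columns $q_k\pm d$, where $d$ runs over the radii of $k$. Its mean is $q_k$. The columns $q_k\pm1$ are called *controls*. Residues modulo $10D$ show that all these columns are distinct. They lie in $[1,J_0]$, and $J_0\ge2q_K$.

The user's list, from lowest to highest, has three parts.

1. First come the columns below $-J_0$, in increasing order, with the controls $q_k-1$ inserted in rows $-j_k^-$.
2. Next come the pools, together with singletons for the other ranked columns in $[-J_0,J_0]$ that are not controls. These groups are arranged by increasing mean, and each pool is listed in decreasing order.
3. Last come the columns above $J_0$, in increasing order, with the controls $q_k+1$ inserted in rows $j_k^+$.

Rows are counted here with all unranked objects placed in the second part. The integers $j_k^\pm\in[J/4,3J/4]$ will be chosen below, with $j_k^\pm\equiv2k$ modulo $2K$. In particular, no two controls are adjacent.

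*The maximizers of $T$.* The statistic $T$ is the sum, over all pairs of objects, of the column of the higher one. Let $i_1,i_2,\ldots$ be the user's list. If $q_k$ lies above exactly $t$ ranked objects, its pairs with ranked objects contribute a constant plus

$$
F_k(t)=\sum_{j\le t}(q_k-i_j).
$$

Group each control in the first part with its successor, and each control in the third part with its predecessor. Treat the other objects of these parts as singletons. Every group is decreasing, so $F_k$ is strictly convex along it and has no maximum in its interior. The groups before pool $k$ have mean less than $q_k$, and those after it have mean greater than $q_k$. Hence $F_k$ is maximal exactly at the two ends of pool $k$.

The pools are separated by singletons. These choices therefore put the unranked objects in increasing order, which also maximizes the contribution of the pairs among them. This proves (i), with $x_k=1$ when $q_k$ is just above its pool and $x_k=0$ when it is just below.

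*Interactions.* Pool $k$ and $q_k$ occupy an interval of rows $r_k,\ldots,r_k+m_k$ within $[-J_0,J_0]$. This interval depends neither on $x$ nor on the $j_l^\pm$. If the pool is listed as $i_{k1},\ldots,i_{km_k}$, then

$$
H(\sigma_x)=H(\sigma_0)+\sum_kx_k\delta_k,\qquad
\delta_k=\sum_{t=1}^{m_k}(U_{q_k}-U_{i_{kt}})(V_{r_k+t}-V_{r_k+t-1}).
$$

For a row $j$ above or below that interval, (4) gives, with the sign $+$ or $-$ respectively,

$$
\omega^{-2}\,\mathrm E(\delta_kU_iV_j)=\Lambda_k(i)\,(j\pm\tfrac12),\qquad
\Lambda_k(i)=\sum_{\text{radii }d\text{ of }k}(d-|i-q_k|)_+. \tag{6}
$$

Let $k\ne l$ and $\Delta=|q_k-q_l|$. By (6),

$$
\omega^{-2}\,\mathrm E(\delta_k\delta_l)=\sum_t\{\Lambda_k(q_l)-\Lambda_k(i_{lt})\}.
$$

This is the sum, over the radii $d$ of $k$ and $d'$ of $l$, of

$$
2(d-\Delta)_+-(d-|\Delta-d'|)_+-(d-\Delta-d')_+.
$$

The last expression is symmetric in $d$ and $d'$, since it equals

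$$
\omega^{-1}\,\mathrm E\{(2U_{q_k}-U_{q_k+d}-U_{q_k-d})(2U_{q_l}-U_{q_l+d'}-U_{q_l-d'})\}.
$$

There are three cases.

- Two short radii contribute zero.
- A short radius $d$ and a long radius $d'$ with offset $o$ contribute $-(d-o)$ if $d'$ belongs to the edge $\{k,l\}$. Otherwise they contribute zero, because the $q_j$ contain no three-term progression and so $|\Delta-d'|\ge9D$.
- The at most $K^8$ pairs of long radii contribute $O(K^{11}D)=O(D^2/K)$ in total.

The sum of $d-o$ over the short radii is at least $D^2/2$. The terms of $Q_\kappa(\sigma_x)$ involving $\kappa$ are affine in $x$. Consequently,

$$
Q_\kappa(\sigma_x)-Q_\kappa(\sigma_0)=\sum_k\psi_kx_k-\sum_{\text{edges }\{k,l\}}w_{kl}x_kx_l+O(KD^2),\qquad w_{kl}\ge K^3D^2, \tag{7}
$$

where $\psi_k$ is the change in $Q_\kappa$ when $x_k$ alone is switched from $0$ to $1$.

*Choice of the controls.* Let $\|\kappa\|_\infty\le K$. Apart from the terms in $\kappa$, we have $\psi_k=\omega^{-2}\,\mathrm E[\delta_k\{2H(\sigma_0)+\delta_k\}]$. Columns outside $[-J_0,J_0]$ contribute nothing to this, by (6). Hence

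$$
\psi_k=\psi_k^0+\sum_l\big\{\Gamma^+_{kl}(j_l^++\tfrac12)-\Gamma^-_{kl}(j_l^-+\tfrac12)\big\},\qquad\Gamma^\pm_{kl}=2\Lambda_k(q_l\pm1).
$$

Here $\psi_k^0$ is free of the $j_l^\pm$ and can be computed from (4). It comes from $O(J_0)$ objects with rows and columns in $[-J_0,J_0]$. Each contributes $O(KJ_0^4)$, because the constant $(N+1)/4$ in (4) cancels in differences. Thus $\psi_k^0=O(KJ)$.

The matrices $\Gamma^+$ and $\Gamma^-$ have the same diagonal, with entries between $2D^2$ and $CD^2$. Their off-diagonal row sums involve only long radii and are $O(K^8D)$. In the maximum row-sum norm, therefore,

$$
\|(\Gamma^+)^{-1}\|\le D^{-2},\qquad\|\Gamma^+\|=O(D^2),\qquad\|\Gamma^+-\Gamma^-\|=O(K^8D).
$$

Take $j_l^-=J/2+2l$, and solve the linear equations $\psi_k=K^3D^2/2$ for $j^+$. The solution has $\|j^+-j^-\|_\infty=O(J/K^4)$. Round each coordinate to the required residue class. The result lies in $[J/4,3J/4]$, and each $\psi_k$ changes by $O(KD^2)$. Now (7) reads

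$$
Q_\kappa(\sigma_x)-Q_\kappa(\sigma_0)=\frac{K^3D^2}2\Big\{\sum_kx_k-\sum_{\text{edges }\{k,l\}}w'_{kl}x_kx_l+O(1/K)\Big\},\qquad w'_{kl}\ge2. \tag{8}
$$

Carry out this construction for every $\kappa$ in the grid of mesh $1/J$ in $[-K,K]^3$. Moving $\kappa$ by at most $1/J$ changes the left-hand side of (8) by $O(J_0^5/J)=O(1)$. So every $\kappa$ in the cube satisfies (8) for some member of the collection.

A set spanning $j$ edges can be made independent by deleting at most $j$ vertices. The main term in braces thus equals the independence number at a maximum independent set, and it is smaller by at least one elsewhere. This proves (ii). ∎

### Proof of Corollary 3.2

The vector $\kappa$ of Lemma 2.2 lies in $[-K,K]^3$ for large $K$. Take the member given by Theorem 3.1(ii), and let $\hat\sigma=\sigma_{x^*}$. If $\sigma$ does not maximize the integer $T$, then

$$
\mathcal L(\hat\sigma)-\mathcal L(\sigma)\ge\alpha-\beta\,(2\max|Q_\kappa|+1/2)\ge\beta/2.
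$$

If $\sigma=\sigma_x$ does not solve $G$, the same bound follows from (ii). Finally, $\beta/2\ge N^{-86}$. ∎

### Proof of Lemma 4.1

Invariance under reflection follows from the symmetry of $c$.

Lemma 2.1 gives $\mathrm P(S=e)\ge1/n!$. Given $S=e$, the ordered coordinates $(u_i,v_i)$ therefore have density at most $(n!)^2\prod_ig(u_i)g(v_i)$. Let $m_\delta$ be the largest mass that $g/\|g\|_1$ gives to an interval of length $2\delta$. The conditional probability that some interval of length $\delta$ contains at least $n/4$ of the $u_i$, or of the $v_i$, is at most

$$
2\lceil1/\delta\rceil\,\|g\|_1^{2n}\,2^n\,m_\delta^{n/4}.
$$

For a small fixed $\delta$ and large $n$, this is below $\exp(-n)$. Outside that event, the points of ranks $i_0=\lceil n/4\rceil$ and $n+1-i_0$ lie in $[\delta,1-\delta]^2$ and differ by at least $\delta$ in both coordinates. On this square, the derivative conditions in (a) hold for large $N$.

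Condition also on all the $v_i$, and on the $u_i$ with $i\le i_0$ or $i\ge n+1-i_0$. After rescaling, the other $k=n-2i_0$ coordinates form a vector $0<t_1<\cdots<t_k<1$. Its density is proportional to $\prod_ig_i(t_i)$, where the functions $\log g_i$ have a common Lipschitz constant $C_0$ depending only on $c$. We bound the spacings by two changes of variables.

First fix $j$ and $\eta\in(0,1)$, and consider the event $t_{j+1}-t_j\le\eta/k$. For $0\le r\le1/k$, map $t_i$ to $(1-r)t_i+r\,1(i>j)$. The image has probability at least $\exp(-C_0)/4$ times that of the event, and its $j$th spacing lies in $(r,r+\eta/k]$. The images for $r=0,\eta/k,2\eta/k,\ldots$ are disjoint. Hence

$$
\mathrm P(t_{j+1}-t_j\le\eta/k)\le C\eta. \tag{9}
$$

Next consider the event that a given interval of length $2w$ contains no point. Put $C_1=2C_0+2$ and $\gamma=w\exp(-C_1)/C_1$. Move every point towards the interval by $\gamma\{\exp(C_1d)-1\}$, where $d$ is its distance from the endpoint of $[0,1]$ on its own side. Each point moves by less than $w$, so the order is preserved. For each point, the logarithm of the Jacobian plus the change in $\log g_i$ is at least

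$$
\log\{1+\gamma C_1\exp(C_1d)\}-C_0\gamma\exp(C_1d)\ge\gamma.
$$

The event therefore has probability at most $\exp(-\gamma k)$. By a union bound, all spacings are at most $C(\log N)/n$, except with probability $N^{-101}$.

Both arguments apply to the $v_i$ as well. Thus (a) holds with $h=CN(\log N)/n$. By (9) and Markov's inequality, with probability at least $0.9$ half or more of the $N+1$ spacings that make up $a$ exceed $1/(Cn)$. The same is true for $b$, and (b) follows.

For the FGM family, take $g=\sqrt2$ and note that $\partial_u\partial_v\log c_\theta=4\theta/c_\theta^2\ge\theta$. All constants are then uniform on $[\theta_1,1]$. ∎

### Proof of Theorem 4.2

Extend each incomplete ranking of Theorem 3.1 by $M$ objects at each end, ranked in the expert's order below and above all the others. If $s$ is compatible, so is its pattern $\sigma$ on the middle $N$ columns.

In case (ii), Lemma 2.1 and (2) give $\mathrm P(S=s)\le\mathrm P(S=e)\mathcal L(\sigma)$, with equality for direct sums. Apply Lemma 4.1 and Corollary 3.2. For one of the instances, every $s$ whose middle pattern does not solve $G$ has $p(s)\le(1-N^{-86})\max p$. Since $n^{-9}<N^{-86}/2$, this proves the claim.

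In case (i), reversing the user's ranking changes the sign of $\theta$. We may thus assume that $\pi([\theta_0,1])>0$ for some $\theta_0\in(0,1)$. With $U_{(i)}$ denoting uniform order statistics on $(0,1)$, expansion of (1) gives

$$
n!\,\mathrm P_\theta(S=e)=\sum_{F\subset\{1,\ldots,n\}}\theta^{|F|}\Big\{\mathrm E\prod_{i\in F}(1-2U_{(i)})\Big\}^2.
$$

This is nondecreasing in $\theta\ge0$. By Jensen's inequality and the uniform convergence of uniform sample quantiles,

$$
\liminf_{n\to\infty}\frac1n\log\{n!\,\mathrm P_{\theta_0}(S=e)\}\ge\int_0^1\log\{1+\theta_0(1-2u)^2\}\,\mathrm du>0.
$$

So there is $\theta_1\in(0,\theta_0]$ such that $\mathrm P_\theta(S=e)\ge\exp(2\theta_1n)/n!$ for all $\theta\ge\theta_0$ and large $n$.

For compatible $s$ and $\theta<\theta_1$, we claim that $\mathrm P_\theta(S=s)\le\exp(\theta_1n)/n!$. For $\theta\ge0$, this follows from $c_\theta\le1+\theta_1$. For $\theta<0$, the identity is the least likely ranking of any size, by Lemma 2.1 and reversal. As $s$ has an increasing subsequence of length $2M$,

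$$
\mathrm P_\theta(S=s)\le\binom nN\frac1{(2M)!}\le\frac{n^{2N}}{n!},
$$

and the claim follows for large $N$.

Let $P_+=\int_{[\theta_1,1]}\mathrm P_\theta(S=e)\,\pi(\mathrm d\theta)$. Mix the frames of Lemma 4.1 over $[\theta_1,1]$ with weights $\mathrm P_\theta(S=e)\,\pi(\mathrm d\theta)/P_+$. The mixture is regular, and its function $\mathcal L$ satisfies

$$
\mathrm P(S=s)\le P_+\{\mathcal L(\sigma)+C\exp(-\theta_1n)\},\qquad
\mathrm P(S=e_M\oplus\hat\sigma\oplus e_M)\ge P_+\,\mathcal L(\hat\sigma).
$$

We conclude as in case (ii), with $N^{-86}/2$ in place of $N^{-86}$. ∎

### Proof of Lemma 5.1

We use the following standard facts about log-concave distributions, with absolute constants.

- Linear images are log-concave (Prékopa, 1973).
- A positive log-concave variable with mean $m$ satisfies $\mathrm P(\xi\le tm)\le Ct$ and $\mathrm P(\xi>tm)\le C\exp(-t/C)$. A centred one with variance at most one satisfies $\mathrm P(|\xi|>t)\le C\exp(-t/C)$ (Borell, 1974; Latała, 1999).
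- Under a density proportional to $\exp(-|z|^2/2)$ times a log-concave function, each linear form $v\cdot z$ has variance at most $|v|^2$ (Brascamp and Lieb, 1976).

The domain in (3) is a cone of dimension $2B-1$. Dilating it and differentiating shows that, under the normalized integrand,

$$
\mathrm E|z|^2=2B-1. \tag{10}
$$

We may use $y_1$ and the spacings of $x$ and $y$ as coordinates. For any $t\in\mathbb R^B$ whose entries sum to zero, integration over $y_1$ with the spacings fixed gives

$$
\int\exp(-|z|^2/2)\,\mathrm dy_1=\sqrt{2\pi/B}\,\exp(-|z^\circ|^2/2)\le\exp(|t|^2/2-t\cdot z). \tag{11}
$$

Here $z^\circ$ is $z$ minus its average, and $t\cdot z=t\cdot z^\circ$ depends only on the spacings. Put $W_0=(2\pi)^{-B/2}B^{-B}$.

*A lower bound.* Let $k=B^{1/4}=N^5$, and divide $[0,\sqrt B]$ into cells of length $1/k$. Restrict $x_i$ and $y_i$ to cell number $\lceil i/k\rceil$. By Stirling's formula, this region has volume at least

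$$
(k^{-k}/k!)^{2B/k}=B^{-B}\exp\{2B-o(B)\}.
$$

For $\tau=\tau[\sigma]$, we have $|z_1|,|z_B|\le\sqrt B$ on the region, and $|z_i|\le2/k$ for the other $i$. Uniformly in $\sigma$, therefore,

$$
W(\tau[\sigma])\ge W_0\exp\{B-o(B)\}\ge B^{-2B}. \tag{12}
$$

*Unranked objects in an extreme row.* Suppose that $\tau$ is compatible and $\tau(1)<B$. The top row is then occupied by an unranked object $i^+=B/2+o(B)$. Let $i^-$ be the object in the bottom row. With $\mathbf 1_i$ the unit vectors, apply (11) to

$$
t=\sqrt B\,\big(\tfrac34\mathbf 1_1+\tfrac14\mathbf 1_{i^+}-\mathbf 1_B\big)+\mathbf 1_{i^+}-\mathbf 1_{i^-}.
$$

We have $|t|^2/2=13B/16+o(B)$ and

$$
t\cdot z=\sum_{j<B}(y_{j+1}-y_j)\sum_{i:\,\tau(i)>j}t_i+\sum_{j<B}(x_{j+1}-x_j)\sum_{i\le j}t_i.
$$

Every $y$-spacing has coefficient at least $1$, and all but at most $K$ have coefficient at least $\sqrt B$. Every $x$-spacing has coefficient at least $\frac34\sqrt B-1$, and those with $j\ge i^+$ have coefficient at least $\sqrt B-1$. Integrating over the spacings gives

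$$
W(\tau)\le W_0\exp\big\{\big(\tfrac{13}{16}+\tfrac12\log\tfrac43\big)B+o(B)\big\}\le W_0\exp(0.96B). \tag{13}
$$

Reversing both orders shows that (13) also holds when $\tau(B)>1$.

*A regular frame.* Give $(x,y)$ the law proportional to the integrand of $W(\tau[e])$. This law is log-concave. Modulo a common translation, it is invariant under the exchange of $x$ and $y$, and under $(x_i,y_i)\mapsto(-x_{B+1-i},-y_{B+1-i})$. In particular, $\mathrm Ey_i=\mathrm Ex_i$ for all $i$.

The points numbered $M$ and $M+N+1$ span a frame $(a,b,f)$ with

$$
f(x,y)=\varphi(y-x+\delta),\qquad\delta=(z_M+z_{M+N+1})/2.
$$

Its law is invariant under reflection, and $W(\tau[\sigma])=W(\tau[e])\,\mathcal L(\sigma)$.

By (11) with $t=0$, the event that both $x_B$ and $y_B-y_1$ are at most $\sqrt B/2$ contributes to $W(\tau[e])$ at most

$$
(2\pi)^{-B/2}\Big\{\frac{(\sqrt B/2)^{B-1}}{(B-1)!}\Big\}^2=W_0\exp\{(2-2\log2)B+o(B)\}.
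$$

By (12), its probability tends to zero. The two ranges have the same law, so $\mathrm Ex_B\ge\sqrt B/8$.

Let $\xi_j=x_{j+1}-x_j$. In the coordinates $(\xi,y)$, the derivative of the log density with respect to $\xi_j$ is $\sum_{i>j}z_i$. Integrating over $\xi_j>0$ shows that the density of $\xi_j$ at $0+$ equals

$$
-\mathrm E\sum_{i>j}z_i=-\mathrm Ez_B=\mathrm Ex_B.
$$

The bound $\mathrm P(\xi\le tm)\le Ct$ then gives $\mathrm E\xi_j\le C/\sqrt B$.

Integration by parts also gives $\mathrm E(\xi_j\sum_{i>j}z_i)=-1$. By the Cauchy–Schwarz inequality and (10), $\mathrm E\xi_j^2\ge1/(2B^2)$. The exponential tail bound now implies $\mathrm E\xi_j\ge1/(CB)$. Summing over $N+1$ spacings, we obtain

$$
N^{-19}/C\le\mathrm Ea=\mathrm Eb\le CN^{-9}.
$$

Take $h=C_2(\log N)\,\mathrm Ea$ with $C_2$ a large constant. Since $a$ and $b$ are log-concave, each exceeds $h$ with probability at most $N^{-101}$, and each is below $h/A$ with probability $o(1)$.

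The density of $z$ is proportional to $\exp(-|z|^2/2)$ times a log-concave function. Thus $\delta$ is log-concave, with mean zero and variance at most one, and $\mathrm P(|\delta|>A-1)\le N^{-101}$. The first derivatives of $\log f$ are bounded by $|\delta|+h$, the second are bounded by one, and the higher ones vanish. Also $\partial_x\partial_y\log f=1$. The frame is therefore regular.

*Conclusion.* Take the member and the ranking $\hat\sigma$ from Corollary 3.2, and put $\hat\tau=\tau[\hat\sigma]$. Let $\tau$ be compatible, with a central pattern $\sigma$ that does not solve $G$. If $\tau(1)<B$ or $\tau(B)>1$, compare (13) with (12). Otherwise, Lemma 2.1 applied to the columns $2,\ldots,B-1$ gives

$$
W(\tau)\le W(\tau[\sigma])\le(1-N^{-86})\,W(\hat\tau)\le(1-B^{-5})\,W(\hat\tau).\qquad∎
$$

### Proof of Theorem 5.2

Put $R=B^{\lceil20/\varepsilon\rceil}$, $L=RB^{14}$ and $n=2L+RB$. For each extended incomplete ranking, form the direct sum of a fully ranked $e_L$, then $R$ copies of that incomplete ranking, then another fully ranked $e_L$. We analyse the instance supplied by Lemma 5.1. Let

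$$
\hat s=e_L\oplus\hat\tau\oplus\cdots\oplus\hat\tau\oplus e_L.
$$

Let $X_1<\cdots<X_n$ be an ordered standard normal sample, and let $Z_1,\ldots,Z_n$ be an independent standard normal sample. Then $S$ ranks the values $\rho X_i+\sqrt{1-\rho^2}\,Z_i$. For $\rho>0$, it equivalently ranks $X_i+\lambda Z_i$, where $\lambda=\sqrt{1-\rho^2}/\rho$. Call $\rho$ *large* if $\rho>0$ and $\lambda\le\lambda_0=B^{-11}/n$.

*Negligible events.* Let $L'=n-L+1$, and let $\mathcal E$ be the event

$$
|X_L|,|X_{L'}|\le B^{-5},\qquad|Z_L|,|Z_{L'}|\le R,\qquad\sum_{i\ge L'}X_i^2\le4n.
$$

Since $|L/n-1/2|\le B^{-13}$, Hoeffding's inequality bounds the failure probability of the first condition by $C\exp(-RB^4/C)$. Normal and chi-squared tail bounds handle the other two. Thus $\mathrm P(\mathcal E^c)\le\exp(-RB^2)$.

Let $\Phi$ be the normal distribution function. The successive increments of $-\log\{1-\Phi(X_i)\}$ are $E_i/(n-i+1)$, with $E_i$ independent standard exponential variables. Except with probability $\exp(-n/C)$, we have $X_{\lfloor n/4\rfloor}\ge-1$. The normal hazard rate exceeds $1/5$ on $[-1,\infty)$, so in that case

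$$
X_i-X_{i-1}\le10E_i/n,\qquad n/4<i\le L.
$$

If $\rho$ is not large, the event $\{E_i\le n\lambda_0/10,\ Z_{i-1}-Z_i>1\}$ then forces $S(i-1)>S(i)$. For even $i$, these events are independent, each with probability at least $B^{-11}/C$. Hence

$$
\mathrm P_\rho(S\in\mathcal C)\le\exp(-n/C)+\exp(-RB^3/C)\le\exp(-RB^2)\qquad\text{if $\rho$ is not large.} \tag{14}
$$

*Factorization.* Fix a large $\rho$, and call an index *outer* if $i\le L$ or $i\ge L'$. Define a measure $\nu$ on the outer coordinates, with density $n!\prod_{\text{outer}}\varphi(x_i)\varphi(z_i)$. Restrict it to the set where $\mathcal E$ holds, the $x_i$ increase, and $x_i+\lambda z_i$ increases along each of the two stretches. Put

$$
\ell=x_{L'}-x_L,\qquad\Omega_\rho=\varphi(0)^{RB}\,\lambda^{R(B-1)}\int\frac{\ell^R}{R!}\,\mathrm d\nu.
$$

In block $r$, write $x_i=p_r+\lambda x_i'$, where $p_r$ is the first $x$-coordinate of the block. Bound each inner factor $\varphi(x_i)$ by $\varphi(0)$. Drop all constraints linking a block to other blocks or to the stretches, except $x_L<p_1<\cdots<p_R<x_{L'}$. For compatible blocks $\tau_r$, this gives

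$$
\mathrm P_\rho(S=e_L\oplus\tau_1\oplus\cdots\oplus\tau_R\oplus e_L,\ \mathcal E)\le\Omega_\rho\prod_{r=1}^RW(\tau_r). \tag{15}
$$

For a lower bound at $\hat s$, restrict each block to $|z|\le w=B^4$. By (10), this retains a fraction at least $1-2B^{-7}$ of $W(\hat\tau)$. Since $x'_B<z_1-z_B$, both coordinates $x_i$ and $x_i+\lambda z_i$ of every point in block $r$ are then within $3\lambda w$ of $p_r$.

Given an outer configuration, translate all $x_i$ with $i\ge L'$ by

$$
t=\lambda R(6w+2)\le8RB^{-7}/n.
$$

This multiplies the outer density by at least $\exp(-3nt)$. Now require

$$
p_1>x_L+\lambda(R+3w),\qquad p_{r+1}>p_r+6\lambda w,\qquad p_R<x_{L'}+t-\lambda(R+3w),
$$

where $x_{L'}$ is the value before translation. These conditions ensure $S=\hat s$. As in the hard-rod calculation of Tonks (1936), they define a set of vectors $(p_1,\ldots,p_R)$ of volume exactly $\ell^R/R!$. All inner $x_i$ satisfy $|x_i|\le2B^{-5}$, so $\varphi(x_i)\ge\varphi(0)\exp(-2B^{-10})$. Collecting these factors,

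$$
\mathrm P_\rho(S=\hat s)\ge\exp(-CRB^{-7})\,\Omega_\rho\,W(\hat\tau)^R. \tag{16}
$$

*The prior.* The range $\lambda\in[n^{-4},2n^{-4}]$ consists of large correlations and has prior mass at least $n^{-C}$. With probability at least $1/2$, the event $\mathcal E$ holds, all spacings of $X$ exceed $n^{-3}$, and $\max_i|Z_i|\le n/4$. For $\lambda$ in this range, both stretches are then increasing. Integrating out the inner coordinates contributes a factor at most one, so $\nu(\ell\ge n^{-3})\ge1/2$. By (16) and $W(\hat\tau)\ge B^{-2B}$,

$$
\mathrm P(S=\hat s)\ge\exp(-CRB\log n),\qquad\text{where }\log n\le C\log B. \tag{17}
$$

*Conclusion.* Let $s\in\mathcal C$ have patterns $\tau_1,\ldots,\tau_R$ on the $R$ blocks of columns. Suppose that at least $R/2$ of their central patterns do not solve $G$. For large $\rho$, replace $s$ by the corresponding direct sum using Lemma 2.1, and apply (15), (16) and Lemma 5.1. For other $\rho$, use (14). Integrating over the prior and using (17), we obtain

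$$
\mathrm P(S=s)\le\exp\big(-\tfrac12RB^{-5}+CRB^{-7}\big)\,\mathrm P(S=\hat s)+2\exp(-RB^2)\le\exp\big(-\tfrac13RB^{-5}\big)\,\mathrm P(S=\hat s).
$$

On the other hand,

$$
n^{1-\varepsilon}\le3RB^{14}R^{-\varepsilon}\le3RB^{-6}<\tfrac13RB^{-5}.
$$

A ranking as in (i) thus solves $G$ in more than $R/2$ blocks, which proves (i). In particular, this is true of every mode. A ranking within Kendall distance $n^{1-\varepsilon}<R/2$ of a mode shares its pattern on at least one of those blocks, which proves (ii).

Finally, choose a compact subset of $(-1,1)$ with positive prior mass. For $\rho$ in it, the copula densities are bounded below on $[1/4,3/4]^2$ by a common positive constant. Restricting (1) to this square gives $p(s)\ge\mathrm P(S=s)\ge C^{-n}/n!$ for every $s\in\mathcal C$. ∎
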